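# The Minimum Bayesian Regret of Bandits with Rewards Lipschitz in a Hidden Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gouverneur, Rodríguez-Gálvez, Oechtering and Skoglund [1] bound the minimum Bayesian regret (MBR) by Wasserstein distances when the reward is a Lipschitz function of an unobserved random outcome. We ask how much any bound can gain from this assumption. For outcomes in $[0,1]^d$, $d\ge3$, an agent that sees the outcomes has regret $O(T^{1-1/d})$. We prove that when only rewards are seen, the worst-case MBR is of order $T(\log T)^{-\Theta(1/d)}$, for large $d$ and all horizons up to $\exp(d^{d/2})$. The horizon needed to learn is therefore doubly exponential in $d$. Moreover, $\Theta(\log\log K)$ dimensions are necessary and sufficient to force the unstructured $K$-armed rate $\sqrt{KT}$ at all horizons $T\ge K$. For longer horizons, we give a single problem whose MBR grows at least like $T^{1-\gamma_d}$, with $\gamma_d=d^{-(1-o(1))d}$. The proofs use polynomials over a tower of finite fields to build Lipschitz functions and probability measures that are exactly biorthogonal.

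## I. Introduction

In a Bayesian bandit problem, an agent acts repeatedly in an environment whose parameter $\Theta$ is drawn from a known prior. In the formulation of [1], the environment generates an outcome $Y_t$ at each round, and the agent observes only the reward $R_t=r(Y_t,A_t)$ of its action. The *minimum Bayesian regret* is the reward that the best policy loses by not knowing $\Theta$. It is the sequential counterpart of the minimum excess risk of Xu and Raginsky [2].

This formulation allows regularity assumptions on the outcomes, with none on the actions. If $r$ is $L$-Lipschitz in the outcome, then [1, Proposition 6] gives
$$
\mathrm{MBR}\le L\sum_{t=1}^T\mathbb E\big[\mathbb W(\mathbb P_{Y_t|A^\star},\mathbb P_{Y_t|\hat H^t})\big],\tag{1}
$$
where $A^\star$ is the optimal action and $\hat H^t$ is the history of Thompson sampling. Bounds of this kind were transferred to the minimax regret in [3]. A distribution on $[0,1]^d$, $d\ge 3$, can be learned in Wasserstein distance at rate $t^{-1/d}$ [4]. One might therefore hope that (1), or a refinement of it, gives regret $T^{1-\Omega(1/d)}$ for any number of actions. We show that no such bound exists.

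Bandits whose rewards are known functions of one hidden random variable were studied by Gupta, Joshi and Yağan [5], who prove instance-dependent bounds. They differ from Lipschitz bandits [6], where the regularity is in the action. The usual lower-bound constructions, which place one unknown in each cell of a grid, give only $T^{1-\Theta(1/d)}$ here. We know of no stronger earlier bound for this model.

The closest work concerns misspecified linear bandits, since rounding the outcome to a grid makes our problem approximately linear. Du et al. [7] and Lattimore, Szepesvári and Weisz [8] show that approximately linear problems can be exponentially hard. They take nearly orthogonal features and cancel the cross terms with a freely chosen error. In our model the error is not free. It must come from the same Lipschitz functions at finer scales, where they have even less room to vary. Our main task is to achieve exact cancellation under this constraint.

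*Structure of the paper.* Section II lists the results, and Sections III and IV fix the notation and the model. Section V gives upper bounds and Section VI gives the lower bounds. Section VII states what remains open. Deferred proofs are in the appendices.

## II. Contributions

1. We construct doubly exponentially many (in $d$) biorthogonal pairs of Lipschitz functions and probability measures on the cube (Proposition 4).
2. We determine the worst-case MBR for horizons up to $\exp(d^{d/2})$, up to absolute constants and a factor $2+o(1)$ in the exponent of a logarithm (Theorem 1).
3. We deduce that the learning horizon is doubly exponential in $d$, and that dimension $\log\log K$ already makes a $K$-armed problem as hard as an unstructured one (Corollaries 1 and 2).
4. We rule out every rate $T^{1-1/\mathrm{poly}(d)}$, and even $T^{1-e^{-O(d)}}$, also when the constant may depend on the problem (Theorem 2).
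5. We show that a singly exponential horizon suffices when the outcome densities are bounded in $L^2$ (Proposition 3).

## III. Notations and preliminaries

Logarithms are natural. The symbols $c,C,d_0$ denote positive absolute constants, and $c_d>0$ depends only on $d$. Cubes carry the metric $\|\cdot\|_\infty$, so our lower bounds also hold for every $\ell_p$ metric. We use the Wasserstein distance in its dual form $\mathbb W(P,Q)=\sup_f\int f\,d(P-Q)$, where $f$ ranges over the 1-Lipschitz functions.

We rely on two published results.

**Fact 1** ([9, Theorem 6]). *The minimax expected regret of the adversarial $K$-armed bandit with rewards in $[0,1]$ and horizon $T$ is at most $\sqrt{2KT}$.*

**Fact 2** (Schwartz–Zippel lemma [10]). *Let $S$ be a finite subset of a field. A nonzero polynomial of total degree $e$ in $m$ variables vanishes on at most a fraction $e/|S|$ of $S^m$.*

## IV. Model and Definitions

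### A. Bandits with a hidden outcome

**Definition 1.** A *Lipschitz problem* $\Pi$ in dimension $d$ consists of a prior on $\Theta$, outcome laws $P_\theta$ on $[0,1]^d$, a countable action set $\mathcal A$, and a known reward $r:[0,1]^d\times\mathcal A\to[0,1]$ such that each $r(\cdot,a)$ is 1-Lipschitz.

Given $\Theta$, the outcomes $Y_t$ are independent with law $P_\Theta$. A policy chooses $A_t$ from the past actions and rewards. This is the multi-armed bandit of [1] under the hypothesis of (1), with $L=1$.

### B. The minimum Bayesian regret

**Definition 2.** The MBR of $\Pi$ at horizon $T$ is
$$
\mathrm{MBR}_\Pi(T)=T\,\mathbb E\Big[\sup_{a}\int r(y,a)\,P_\Theta(dy)\Big]-\sup_{\text{policies}}\mathbb E\Big[\sum_{t=1}^T R_t\Big].
$$
We write $\mathfrak M(d,K,T)$ for its supremum over the Lipschitz problems in dimension $d$ with at most $K$ actions.

Allowing randomized policies does not change the MBR, since one can condition on the random seed.

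### C. Biorthogonal systems

**Definition 3.** A *biorthogonal system* of size $K$ and height $\Delta>0$ in dimension $n$ consists of probability measures $\nu_1,\dots,\nu_K$ on $[0,1]^n$ and 1-Lipschitz functions $f_1,\dots,f_K:[0,1]^n\to[-\frac14,\frac14]$, vanishing on the boundary, such that
$$
\int f_a\,d\nu_\theta=\Delta\,\mathbb 1\{a=\theta\}\qquad\text{for all }a,\theta.
$$

Necessarily $\Delta\le1/4$. The size can be reduced by discarding pairs, and the height by scaling the functions.

## V. Upper bounds on the Minimum Bayesian Regret

### A. Arbitrary outcome laws

The simplest use of the Lipschitz assumption is to discard nearly identical actions and treat the others as unrelated arms.

**Proposition 1.** *For all $d,K\ge1$ and $T\ge3$,*
$$
\mathfrak M(d,K,T)\le C\min\big\{\sqrt{KT},\ T(\log T)^{-1/d}\big\}.
$$
*The second bound also holds for infinite action sets.*

*Proof.* The first bound follows by averaging Fact 1 over the reward sequences.

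For the second we use the covering argument of Kolmogorov and Tikhomirov [11]. Split the cube into $N^d$ cells of side $1/N$. Label each action $a$ by the integers $\lfloor N r(y,a)\rfloor$, where $y$ runs over the cell centers. The entries of neighboring cells differ by at most one, so there are at most $(N+1)3^{N^d-1}\le9^{N^d}$ labels. Keeping one action per label gives a set $\mathcal A_N\subseteq\mathcal A$ with
$$
|\mathcal A_N|\le9^{N^d},\qquad \sup_{a\in\mathcal A}\ \min_{a'\in\mathcal A_N}\|r(\cdot,a)-r(\cdot,a')\|_\infty\le 2/N.\tag{2}
$$
Fact 1 applied to $\mathcal A_N$ gives $\mathrm{MBR}_\Pi(T)\le 2T/N+3^{N^d}\sqrt{2T}$.

If $\log T\ge5$, take $N=\lfloor(\frac15\log T)^{1/d}\rfloor$. The bound is then at most $20T(\log T)^{-1/d}+\sqrt2\,T^{3/4}$, which has the required order. If $\log T<5$, the trivial bound $T$ suffices. ∎

### B. Observed outcomes and square-integrable densities

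Much faster rates hold in two nearby settings. The first is a classical consequence of [4], included for comparison. Both proofs are in Appendix A.

**Proposition 2.** *If $d\ge3$ and the agent also observes $Y_t$ after each round, then the MBR is at most $13\,T^{1-1/d}$.*

**Proposition 3.** *Suppose that every $P_\theta$ has a density $\ell_\theta$ with respect to a common probability measure $\lambda$, and that $\int\ell_\theta^2\,d\lambda\le\beta$. Then, with only rewards observed,*
$$
\mathrm{MBR}_\Pi(T)\le7\sqrt\beta\;T^{1-1/(2d+2)}.
$$

These rates suggest that Proposition 1 is very wasteful. The next section shows that it is nearly optimal over a long range of horizons.

## VI. Lower bounds on the Minimum Bayesian Regret

### A. From biorthogonal systems to regret

Biorthogonality makes all wrong actions equal in mean. The agent sees exact rewards, so we need the wrong actions to be equal in law. One extra coordinate achieves this.

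For $|s|\le1/4$, let $p_s(x)=1+s(2x-1)$, a density on $[0,1]$, and let $\xi(s,\cdot)$ be its quantile function. Given a biorthogonal system in dimension $d-1$, let $\Theta$ be uniform on $\mathcal A=\{1,\dots,K\}$ and set
$$
P_\theta=\nu_\theta\otimes\mathrm{Uniform}[0,1],\qquad r\big((y,u),a\big)=\tfrac12\,\xi\big(f_a(y),u\big).\tag{3}
$$

**Lemma 1.** *If the system has size $K\ge2$ and height $\Delta$, then (3) defines a Lipschitz problem in dimension $d$, and*
$$
\mathrm{MBR}_\Pi(T)\ge\Delta T/48\qquad\text{whenever } T\le K/(4\Delta^2).
$$
*The bound persists if one adds actions of the form (3) whose functions $f_a$ vanish almost surely under every $\nu_\theta$.*

*Intuition of the proof.* The density $p_s$ is affine in $s$. Hence the law of the reward depends on $(a,\theta)$ only through $\int f_a\,d\nu_\theta$, and the agent must test the actions one by one. The full proof is in Appendix B.

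### B. Large biorthogonal systems

Fix integers $m\ge1$ and $D\ge2$, and a power of two $q\ge2$. Let $\mathcal P$ be the set of formal polynomials over $\mathbb F_q$ in $m$ variables with degree less than $D$ in each variable. Then $|\mathcal P|=q^{D^m}$. This set will index both actions and parameters.

Comparing two polynomials at a random point is a standard approximate equality test. It underlies, for example, DeVore's incoherent matrices [12]. We remove its error exactly, by a series of small corrections that each depend on little data. The corrections use restrictions to axis-parallel lines, a device familiar from the multilinearity test of [13].

**Lemma 2.** *Let $Q_k=2^kq$. There are disjoint finite sets $V_0,V_1,\dots$, probability distributions $\nu_{\theta,k}$ on $V_k$, and real functions $\phi_a$ on $\bigcup_kV_k$ such that*
$$
\sum_{k\ge0}\int\phi_a\,d\nu_{\theta,k}=\mathbb 1\{a=\theta\}\qquad\text{for all }a,\theta\in\mathcal P.\tag{4}
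$$
*Moreover, $|V_0|=q^{m+1}$ and $|\phi_a|\le1$ on $V_0$, while for $k\ge0$,*
$$
|V_{k+1}|\le2^mQ_k^{\,m+2D-1},\qquad|\phi_a|\le mD/Q_k\ \text{ on }V_{k+1}.
$$

*Proof.* Let $F_k$ be the smallest field in the tower $\mathbb F_q\subset\mathbb F_{q^2}\subset\mathbb F_{q^4}\subset\cdots$ with at least $Q_k$ elements. The size of the field just below $F_{k+1}$ in the tower is a power of two smaller than $2Q_k$. Hence
$$
|F_{k+1}|\le Q_k^2.\tag{5}
$$
Choose $S_k\subseteq F_k$ with $|S_k|=Q_k$. For $z\in\mathcal P$, let $G_k(z)$ be the fraction of $S_k^m$ on which $z$ vanishes. We have $G_k(0)=1$, and Fact 2 gives $G_k(z)\to0$ for $z\ne0$. Therefore
$$
\mathbb 1\{z=0\}=G_0(z)+\sum_{k\ge0}\big(G_{k+1}(z)-G_k(z)\big).\tag{6}
$$
We represent each term of (6), with $z=a-\theta$, as an integral.

*The first term.* Let $V_0=\mathbb F_q^m\times\mathbb F_q$. Let $\nu_{\theta,0}$ be the law of $(x,\theta(x))$ for uniform $x$, and put $\phi_a(x,v)=\mathbb 1\{a(x)=v\}$. The integral equals $G_0(a-\theta)$.

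*The corrections.* For a univariate polynomial $g$ over $F_{k+1}$ of degree less than $D$, define
$$
\delta_k(g)=\frac{|\{x\in S_{k+1}:g(x)=0\}|}{Q_{k+1}}-\frac{|\{x\in S_k:g(x)=0\}|}{Q_k}.
$$
If $g=0$, both fractions equal one. Otherwise both lie in $[0,D/Q_k]$. In either case,
$$
|\delta_k(g)|\le D/Q_k.\tag{7}
$$

Let $V_{k+1}$ consist of the triples $(i,w,g)$ with $1\le i\le m$, $w\in S_{k+1}^{i-1}\times S_k^{m-i}$, and $g$ as above. Triples at different levels are regarded as distinct. By (5),
$$
|V_{k+1}|\le\sum_{i=1}^m2^{i-1}Q_k^{m-1}Q_k^{2D}\le2^mQ_k^{m+2D-1}.
$$

For $z\in\mathcal P$, let $z_{i,w}$ be the univariate polynomial obtained by substituting $w$ for all variables except the $i$-th. It has coefficients in $F_{k+1}$ and degree less than $D$. Under $\nu_{\theta,k+1}$, draw $i$ uniformly, then $w$ uniformly, and set $g=\theta_{i,w}$. Define
$$
\phi_a(i,w,g)=m\,\delta_k(a_{i,w}-g).
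$$
The bound on $|\phi_a|$ follows from (7).

Finally, let $G_{k,i}(z)$ be the fraction of $S_{k+1}^i\times S_k^{m-i}$ on which $z$ vanishes. For fixed $i$, the average of $\delta_k(z_{i,w})$ over $w$ is $G_{k,i}(z)-G_{k,i-1}(z)$. With $z=a-\theta$, we get
$$
\int\phi_a\,d\nu_{\theta,k+1}=\sum_{i=1}^m\big(G_{k,i}(z)-G_{k,i-1}(z)\big)=G_{k+1}(z)-G_k(z).
$$
Together with (6), this proves (4). ∎

A correction of size about $1/Q$ thus needs only about $Q^{m+2D}$ points. In more than $m+2D$ dimensions, these points can be placed much farther than $1/Q$ apart, so a Lipschitz function can carry the correction. The next lemma does this at all levels at once. Its proof is in Appendix B.

**Lemma 3.** *Suppose that (4) holds, that $|\phi_a|\le\eta_k$ on $V_k$ with $\eta_k>0$, and that*
$$
\Sigma=\sum_{k\ge0}\big(\eta_k|V_k|^{1/n}\big)^{1/2}<\infty.
$$
*Then there is a biorthogonal system of size $|\mathcal P|$ and height $1/(4\Sigma^2)$ in dimension $n$.*

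**Proposition 4.** *Let $m\ge1$ and $D\ge2$ satisfy $\alpha:=(m+2D)/d<1$. For every $K\ge2$, there is a biorthogonal system of size $K$ in dimension $d-1$ with height*
$$
\Delta=\frac{(1-\alpha)^2}{288}\,\max\big\{mD,\ K^{1/D^m}\big\}^{-\alpha}.
$$

*Proof.* Let $q$ be the smallest power of two that is at least $\max\{mD,K^{1/D^m}\}$. Then $|\mathcal P|\ge K$.

Apply Lemma 3 with $n=d-1$, $\eta_0=1$ and $\eta_{k+1}=mD/Q_k\le2^{-k}$. Since $(m+2D-1)/n\le\alpha$ and $m\le n$, Lemma 2 gives
$$
\eta_0|V_0|^{1/n}\le q^\alpha,\qquad\eta_{k+1}|V_{k+1}|^{1/n}\le2q^\alpha\,2^{-k(1-\alpha)}.
$$
By concavity, $1-2^{-x/2}\ge(1-2^{-1/2})x$ on $[0,1]$. Hence
$$
\Sigma\le q^{\alpha/2}\Big(1+\frac{\sqrt2}{1-2^{-(1-\alpha)/2}}\Big)\le\frac{6\,q^{\alpha/2}}{1-\alpha}.
$$
The height is thus at least $(1-\alpha)^2q^{-\alpha}/144$. It remains to use $q\le2\max\{mD,K^{1/D^m}\}$. ∎

### C. The worst-case MBR

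Let $\rho_d=2\log d/(\log d-\log\log d)$. Note that $\rho_d>2$ for $d\ge3$ and that $\rho_d\to2$.

**Theorem 1.** *Let $d\ge d_0$, $K,T\ge3$ and $J=\min\{K,T\}$. If $\log J\le d^{d/2}$, then*
$$
c\min\Big\{\sqrt{KT},\ \frac{T}{(\log J)^{\rho_d/d}}\Big\}\ \le\ \mathfrak M(d,K,T)\ \le\ C\min\Big\{\sqrt{KT},\ \frac{T}{(\log J)^{1/d}}\Big\}.
$$

*Proof.* The upper bound follows from Proposition 1, because $J\le T$.

For the lower bound, put $\Lambda=\log\log J>0$ and choose
$$
D=\lceil d/\log d\rceil,\qquad m=\lceil\Lambda/\log D\rceil.
$$
Then $D^m\ge\log J$, so $J^{1/D^m}\le e\le mD$. Since $\Lambda\le\frac12d\log d$, we have $m\le(\frac12+o(1))d$ uniformly in $J$. Also $D=o(d)$. Thus $\alpha=(m+2D)/d\le3/4$ for $d\ge d_0$. In particular $mD\le d^2$, and
$$
\alpha\log(mD)\le\frac{2\log d}{d}\Big(\frac{\Lambda}{\log D}+3+\frac{2d}{\log d}\Big)\le\frac{\rho_d\Lambda}{d}+7.
$$
Proposition 4 therefore gives a system of size $J$ and height $\Delta\ge c(\log J)^{-\rho_d/d}$.

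Reduce its height to $\Delta'=\min\{\Delta,\frac12\sqrt{K/T}\}$. The condition $T\le J/(4\Delta'^2)$ holds by this choice if $J=K$, and because $\Delta'\le1/4$ if $J=T$. Lemma 1 gives $\mathfrak M(d,K,T)\ge\Delta'T/48$. ∎

Let $\tau(d,\varepsilon)$ be the least $T\ge3$ such that every Lipschitz problem in dimension $d$ has $\mathrm{MBR}_\Pi(T)\le\varepsilon T$.

**Corollary 1.** *For $d\ge d_0$ and $1/d\le\varepsilon\le1$,*
$$
\exp\big((c/\varepsilon)^{d/\rho_d}\big)\le\tau(d,\varepsilon)\le\exp\big((C/\varepsilon)^d\big).
$$

*Proof.* The upper bound follows from Proposition 1. For the lower bound, take $c\le1$ as in Theorem 1 and suppose that $\log T<(c/\varepsilon)^{d/\rho_d}$. Then $\log T\le d^{d/2}$, and Theorem 1 gives $\mathfrak M(d,T,T)>\varepsilon T$. ∎

**Corollary 2.** *If $K\ge3$ and $d\ge\max\{d_0,\log\log K\}$, then $\mathfrak M(d,K,T)\ge c\sqrt{KT}$ for every $T\ge K$. Conversely, $\mathfrak M(d,K,K)\ge\varepsilon K$ requires $d\ge\log\log K/\log(C/\varepsilon)$.*

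*Proof.* Enlarge $d_0$ so that $\rho_d\le3$ and $e^d\le d^{d/2}$. Then Theorem 1 applies with $J=K$, and $(\log K)^{-\rho_d/d}\ge e^{-3}$. The converse is Proposition 1 at $T=K$. ∎

**Remark 1.** In the proof of Proposition 1, Fact 1 can be replaced by the entropy bound of Russo and Van Roy [14], recovered in [1, Corollary 5], and the rate $T(\log T)^{-1/d}$ is unchanged. So, in the range of Theorem 1, no refinement of (1) can improve on that bound, applied to a net of the actions, by more than a constant and the factor $\rho_d$ in the exponent. The MBR is a lower bound on the minimax regret, so the same limit applies to minimax bounds such as those of [3].

**Remark 2.** By Proposition 2, a horizon of order $(13/\varepsilon)^d$ suffices when outcomes are observed. Corollary 1 thus shows how large the gap in the data processing inequality of [1, Lemma 1] can be. Passing from the outcome to a Lipschitz reward can raise the learning horizon from singly to doubly exponential in $d$.

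### D. Arbitrarily long horizons

For $d\ge6$, define
$$
\gamma_d=\min\{D^{-m}:\ m\ge1,\ D\ge2,\ m+2D<d\}.
$$
Clearly $\gamma_d\ge d^{-d}$. Taking $D=\lceil d/\log d\rceil$ and $m=d-1-2D$ shows that $\gamma_d=d^{-(1-o(1))d}$.

**Theorem 2.** *For each $d\ge6$, there is one Lipschitz problem $\Pi$ in dimension $d$, with countably many actions, such that*
$$
\mathrm{MBR}_\Pi(T)\ge c_d\,T^{1-\gamma_d}\qquad\text{for all }T\ge1.
$$

*Intuition of the proof.* We place systems of sizes $2,4,8,\dots$ in separate subcubes and mix their priors. This costs only logarithmic factors. The full proof is in Appendix B.

For example, in dimension $20$ one may take $m=11$ and $D=4$. The regret exponent is then at least $1-4^{-11}>0.9999997$, against at most $0.95$ when outcomes are observed.

## VII. Conclusion

When the outcome is hidden, Lipschitz continuity in the outcome gives almost no worst-case advantage beyond limiting the number of distinct actions. This holds for horizons up to $\exp(d^{d/2})$, and for longer horizons the exponent of $T$ stays within $d^{-(1-o(1))d}$ of one. A rate $T^{1-\Omega(1/d)}$ requires a further assumption, such as observed outcomes or densities bounded in $L^2$.

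Two gaps remain. The exponents in Theorem 1 differ by the factor $\rho_d\to2$. Also, for fixed $d$ and $T\to\infty$, we do not know whether some bound $T^{1-\gamma}$ with $\gamma>0$ holds for all Lipschitz problems. Theorem 2 shows only that such a $\gamma$ cannot exceed $\gamma_d$.

## Appendix A. Proofs of the upper bounds

*Proof of Proposition 2.* Let $\hat P_t$ be the empirical law of the first $t$ outcomes. In round $t+1$, play an action that is optimal for $\hat P_t$, up to an arbitrarily small error. Given $\Theta=\theta$, its expected regret is at most $2\,\mathbb E\,\mathbb W(\hat P_t,P_\theta)$, up to that error.

For a 1-Lipschitz $f$, let $f^{(j)}(y)$ be the value of $f$ at the center of the dyadic cell of side $2^{-j}$ containing $y$. Both $|f-f^{(j)}|$ and $|f^{(j)}-f^{(j-1)}|$ are at most $2^{-j-1}$. By the Cauchy–Schwarz inequality, the expected $\ell_1$ error of the empirical cell probabilities at level $j$ is at most $\sqrt{2^{jd}/t}$. Choose $k$ with $2^k\le t^{1/d}<2^{k+1}$. Telescoping over the levels gives
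$$
\mathbb E\,\mathbb W(\hat P_t,P_\theta)\le2^{-k}+\sum_{j=1}^k2^{-j-1}\sqrt{2^{jd}/t}\le4t^{-1/d}.
$$
The total regret is at most $1+8\sum_{t<T}t^{-1/d}\le13\,T^{1-1/d}$. ∎

*Proof of Proposition 3.* We adapt the trace argument of [14]. Let $A^\star$ be the best action in the set $\mathcal A_N$ of (2), and run Thompson sampling on $\mathcal A_N$.

Condition on the history before round $t$. Let $\omega_a$ be the probability that $A^\star=a$. Let $\bar\ell_a$ be the density of $Y_t$ given $A^\star=a$, and let $\bar\ell=\sum_a\omega_a\bar\ell_a$. On the actions with $\omega_a>0$, define the matrix
$$
M_{aa'}=\sqrt{\omega_a\omega_{a'}}\int r(\cdot,a)\,(\bar\ell_{a'}-\bar\ell)\,d\lambda.
$$
The expected regret of the round against $A^\star$ is $\operatorname{tr}M$. By Pinsker's inequality, the information gained about $A^\star$ satisfies
$$
I_t=\sum_{a,a'}\omega_a\omega_{a'}\,\mathrm{KL}\big(\mathbb P_{r(Y_t,a)|A^\star=a'}\,\big\|\,\mathbb P_{r(Y_t,a)}\big)\ge2\|M\|_F^2.
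$$

Write $r(\cdot,a)$ as a function that is constant on each grid cell plus a remainder $e_a$ with $|e_a|\le1/(2N)$. This splits $M=M^0+E$, where $M^0$ has rank at most $N^d$. The matrix $E$ is a product of two Hilbert–Schmidt operators, so its nuclear norm satisfies
$$
\|E\|_*\le\Big(\sum_a\omega_a\|e_a\|_{L^2(\lambda)}^2\Big)^{1/2}\Big(\sum_a\omega_a\|\bar\ell_a-\bar\ell\|_{L^2(\lambda)}^2\Big)^{1/2}\le\frac{\sqrt\beta}{2N}.
$$
Here we used that each $\bar\ell_a$ is a mixture of the $\ell_\theta$. Let $U$ be the orthogonal projection onto the range of $M^0$. Then
$$
\operatorname{tr}M=\operatorname{tr}(UM)+\operatorname{tr}\big((\mathrm{Id}-U)E\big)\le\sqrt{N^dI_t/2}+\frac{\sqrt\beta}{2N}.
$$

The chain rule gives $\sum_t\mathbb E I_t\le\log|\mathcal A_N|\le N^d\log9$. Summing over rounds, applying the Cauchy–Schwarz inequality and using (2), we obtain
$$
\mathrm{MBR}_\Pi(T)\le\frac{2T}{N}+\frac{\sqrt\beta\,T}{2N}+N^d\sqrt{T\log3}.
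$$
Take $N=\lfloor T^{1/(2d+2)}\rfloor$ and note that $\beta\ge1$. ∎

## Appendix B. Proofs of the lower bounds

*Proof of Lemma 1.* The value $x=\xi(s,u)$ solves $x-sx(1-x)=u$. Since $p_s\ge3/4$,
$$
|\partial_u\xi|=\frac1{p_s(x)}\le\frac43,\qquad|\partial_s\xi|=\frac{x(1-x)}{p_s(x)}\le\frac13.
$$
So the reward (3) takes values in $[0,1]$ and has Lipschitz constant at most $5/6$.

Given $\Theta=\theta$ and action $a$, the variable $2R_t$ has density
$$
\int p_{f_a(y)}\,\nu_\theta(dy)=p_{\Delta\mathbb 1\{a=\theta\}}.
$$
Any added action has density $p_0$. The mean of $p_s$ is $\frac12+\frac s6$, so every action other than $\theta$ has gap $\Delta/12$. Moreover,
$$
\mathrm{KL}(p_0\|p_\Delta)\le\int_0^1\frac{(p_0-p_\Delta)^2}{p_\Delta}\le\frac{4\Delta^2}9\le\frac{\Delta^2}2.
$$

We finish with the change of measure of [15]. Fix a policy, and let $T_\theta$ be the number of plays of action $\theta$. Write $\mathbb E_\theta$ for expectation given $\Theta=\theta$, and $\mathbb E_0$ for expectation when $2R_t$ has density $p_0$ for every action. By the chain rule, the relative entropy of the history law under $\mathbb E_0$ with respect to that under $\mathbb E_\theta$ is at most $\mathbb E_0[T_\theta]\Delta^2/2$. Pinsker's inequality gives
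$$
\mathbb E_\theta T_\theta\le\mathbb E_0T_\theta+\frac{T\Delta}2\sqrt{\mathbb E_0T_\theta}.
$$
Since $\sum_\theta\mathbb E_0T_\theta\le T$,
$$
\frac1K\sum_\theta\mathbb E_\theta T_\theta\le\frac TK+\frac{T\Delta}2\sqrt{\frac TK}\le\frac{3T}4.
$$
The Bayesian regret of the policy is therefore at least $(\Delta/12)(T/4)$. ∎

*Proof of Lemma 3.* Put
$$
\Delta=\frac1{4\Sigma^2},\qquad\pi_k=\frac{(\eta_k|V_k|^{1/n})^{1/2}}{\Sigma},\qquad h_k=\frac{4\Delta\eta_k}{\pi_k}.
$$
Then $\sum_k\pi_k=1$ and $h_k|V_k|^{1/n}=\pi_k$. In particular $h_k\le1$, and
$$
\sum_k|V_k|h_k^n=\sum_k\pi_k^n\le1.\tag{8}
$$

Round $h_k$ down to a power of two $h_k'>h_k/2$. We assign to each $v\in V_k$ a dyadic subcube of $[0,1]^n$ of side $h'_k$, with pairwise disjoint interiors. Process the elements in order of nonincreasing side, which is possible because the volumes are summable. At each step, the cubes already used form a union of dyadic cubes of the current side, and by (8) their total volume is less than one. Hence a free cube exists.

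Let $y_v$ be the center of the cube of $v$, and define
$$
f_a(y)=\sum_k\sum_{v\in V_k}\frac{\Delta\,\phi_a(v)}{\pi_k}\Big(1-\frac{4\|y-y_v\|_\infty}{h_k}\Big)_+.
$$
Each summand is supported in the interior of its own cube. Its height is at most $h_k/4$, so it is 1-Lipschitz. It follows that $|f_a|\le1/4$ and that $f_a$ vanishes on the boundary of $[0,1]^n$.

Suppose that $y$ and $y'$ lie in the supports of different summands. The segment between them contains a point at which both summands vanish, so $|f_a(y)|+|f_a(y')|\le\|y-y'\|_\infty$. In every other case, $f_a(y)$ and $f_a(y')$ are values of a single summand. Thus $f_a$ is 1-Lipschitz.

Let $\nu_\theta$ give mass $\pi_k\nu_{\theta,k}(v)$ to $y_v$ for each $v\in V_k$. This is a probability measure, and by (4),
$$
\int f_a\,d\nu_\theta=\Delta\sum_k\int\phi_a\,d\nu_{\theta,k}=\Delta\,\mathbb 1\{a=\theta\}.\qquad∎
$$

*Proof of Theorem 2.* Choose $m,D$ attaining $\gamma_d$, and let $\alpha=(m+2D)/d<1$. For each $j\ge1$, Proposition 4 gives a system of size $2^j$ and height $\Delta_j\ge c_d2^{-j\alpha\gamma_d}$.

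Let $\sigma_j=1/(j(j+1))$. Shrink the $j$-th system into the cube $[\frac1{j+1},\frac1j]^{d-1}$, which has side $\sigma_j$. Multiply its functions by $\sigma_j$ and extend them by zero. They remain 1-Lipschitz, because they vanish on the boundary of that cube. The height becomes $\sigma_j\Delta_j$, and the functions of each system vanish on the cubes of all the others.

Let the actions and parameters be the indices of all the systems, with outcomes and rewards as in (3). The prior selects system $j$ with probability $\sigma_j$ and then a uniform parameter within it. Note that $\sum_j\sigma_j=1$.

Given $T$, let $j\ge1$ be the least integer with $2^j\ge T$. Conditionally on system $j$ being selected, Lemma 1 applies, since heights are at most $1/4$. The conditional regret under every other system is nonnegative. Therefore
$$
\mathrm{MBR}_\Pi(T)\ge\frac{\sigma_j^2\Delta_jT}{48}\ge\frac{c_d\,T^{1-\alpha\gamma_d}}{\log^4(2T)}.
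$$
Since $\alpha<1$, the right-hand side is at least $c_dT^{1-\gamma_d}$ after decreasing $c_d$. ∎
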